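\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Cyclic Rank and the Supports of Equilibria\\ in Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pure strategies are needed in a Nash equilibrium of an $n$-player continuous game. Stein, Ozdaglar, and Parrilo bounded each player's support by one plus the rank of his influence on the others. We show that only influence which runs around cycles can force mixing. We define the cyclic rank $\gamma$ of a continuous game and prove that some equilibrium uses at most $n+\gamma$ pure strategies in total. When $\gamma$ is finite, its supports are bounded by an integer circulation whose capacities are the ranks of the interactions between pairs of players. No better bound in terms of these ranks is possible. For every game, $n+\gamma$ is also exactly the best bound on the total support of all equilibria when generic continuous functions of the players' own strategies are added to their payoffs. For games whose payoffs are sums of two-player terms, including all two-player games, we prove a min-max formula for $\gamma$ and characterize when it is finite. The condition is strictly weaker than separability.
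\end{abstract}

\section{Introduction}

Every game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium \cite{glicksberg}, but it need not have one with finite support. The classical remedy, due to Dresher, Karlin, and Shapley \cite{dks}, is to assume that the game is separable, so that each payoff is a finite sum of products of functions of one strategy each. Stein, Ozdaglar, and Parrilo \cite{sop} developed this theory for nonzero-sum games. They assigned to player $i$ a rank $\rho_i$, which measures how his strategy enters the other players' payoffs. Their main theorem replaces any equilibrium of a separable game by one with the same payoffs in which player $i$ uses at most $\rho_i+1$ pure strategies. They also proved that all the $\rho_i$ are finite exactly when the game is separable.

In this paper we obtain sharp support bounds which do not require separability. The argument of \cite{sop} applies Carath\'eodory's theorem to one player at a time. We work instead with the Jacobian of all the indifference conditions together. The largest size of a nonsingular Jacobian of this kind is a number $\gamma\le\sum_i\rho_i$, possibly infinite, which we call the \emph{cyclic rank}.

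Our first contribution is that every continuous game has an equilibrium with at most $n+\gamma$ pure strategies in total (Theorem \ref{thm:main}). When $\gamma$ is finite, its support sizes, less one, are bounded by the flows through the nodes of an integer circulation. The nodes are the players, and the capacity of the arc from $i$ to $j$ is the rank of the effect of $i$ on the incentives of $j$. Every such circulation is forced in some game with at most the given ranks, so the bound is optimal (Theorem \ref{thm:tight}). As one consequence, a player whose \emph{own} payoff is a sum of $R$ products needs at most $R+1$ strategies, whatever the number of other players and whatever their continuous payoffs. Under this hypothesis $\rho_i$ may be infinite, and even when every payoff has this form it may be $(n-1)R$.

These bounds cannot in general be met while preserving the payoffs of an arbitrary given equilibrium (Example \ref{ex:payoffs}). They can be met inside any closed set of equilibria which is robust to perturbations. For the payoff-preserving problem we give a separate and more elementary improvement of \cite{sop} (Proposition \ref{prop:payoffs}).

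Our second contribution is an exact description of the games with bounded generic supports. Add to each payoff a continuous function of the player's own strategy. For every game, $n+\gamma$ is the least bound on the total support of all equilibria which holds for a dense, or equivalently a residual, set of such perturbations (Theorem \ref{thm:exact}). When the payoffs are sums of two-player terms, $n+\gamma$ equals the minimum cost of an ordered partition of the pure strategies (Theorem \ref{thm:minmax}). Such a game has finite cyclic rank if and only if its strategies can be arranged in finitely many layers so that the effect of each layer on itself and on later layers is separable. The effect on earlier layers is unrestricted. Finally, we use the support bounds to compute exact equilibria of finite polymatrix games and approximate equilibria of Lipschitz games on intervals.

Several lines of work are related to ours. Lipton, Markakis, and Mehta \cite{lmm} proved the rank bound for bimatrix games which \cite{sop} extends. Kalyanaraman and Umans \cite{ku} studied finite multiplayer games with payoff tensors of rank $R$, where Carath\'eodory's theorem gives supports of order $nR$. Our bound removes the dependence on $n$. Garg, Jiang, and Mehta \cite{gjm} solve bimatrix games in polynomial time when just one of the two matrices has bounded rank. The corresponding support bound follows from the equality of support sizes in nondegenerate bimatrix games, and we do not claim that case as new. Even with two players, however, the cyclic rank can be small while both payoffs have infinite rank.

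Balanced flows appear in the counting of totally mixed equilibria of generic finite games. See McKelvey and McLennan \cite{mm}, Datta \cite{datta}, and especially Hu, Wang, and Wang \cite{hww}, who give a flow criterion for the generic indifference equations of a network game to have complex solutions. There the data are the dependency graph and the numbers of strategies. Here the payoffs are arbitrary, the strategy spaces may be infinite, and ranks act as capacities.

We borrow several techniques. The use of Sard's theorem on indifference equations goes back to Harsanyi \cite{harsanyi}. Bernard and Contreras \cite{bc} bound the number of ergodic minimizing measures in a finite-dimensional family of Lagrangians under a generic perturbation, which is a one-player analogue of our bound in terms of a player's own payoff. Our extremal games are built from cyclic matching pennies, as in Jordan \cite{jordan}. The connection between principal minors and matroid intersection is standard (see Murota \cite{murota}), and our min-max formula rests on Frank's weight-splitting theorem \cite{frank}.

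Section \ref{sec:basic} introduces the interaction form of a game and proves two perturbation lemmas. Section \ref{sec:rank} contains the support bounds, their optimality, and the characterization theorems. Section \ref{sec:comp} treats the computation of equilibria, and Section \ref{sec:concl} lists some open questions.

\section{Interactions and Perturbations}
\label{sec:basic}

We begin with notation. There are $n\ge2$ players. The subscripts $-i$ and $-ij$ indicate that the named players are omitted. We write $\N=\{0,1,\ldots\}$ and compare vectors coordinatewise. The rank of a bilinear form, or of a function of two variables, is the supremum of the ranks of the finite matrices obtained by evaluating it.

\begin{definition}
A \textbf{continuous game} $G$ is given by nonempty compact metric spaces $C_1,\ldots,C_n$ and continuous payoffs $u_i:\prod_jC_j\to\R$. A function of several variables is \textbf{separable} if it is a finite sum of products of continuous functions of one variable each, and $G$ is separable if all its payoffs are. The game is \textbf{pairwise} if there are continuous functions $u_{ij}$ with
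\[
u_j(s)=\sum_{i\ne j}u_{ij}(s_i,s_j)\qquad\text{for all }j.
\]
\end{definition}

All two-player games are pairwise. The finite pairwise games are the polymatrix games.

\begin{example}
\label{ex:lead}
Fix $0<\eta<1$. Consider a pairwise game with $C_i=[0,1]$ in which $u_{ij}(s_i,s_j)=0$ whenever $s_j\le s_i+\eta$. Thus a player is affected only by the rivals whom he leads by more than $\eta$. If, for instance, $u_{ij}=\max(s_j-s_i-\eta,0)$, then every $u_{ij}$ has infinite rank, because its sections have kinks at infinitely many different points. We will show that nevertheless, after arbitrary continuous costs of the players' own strategies are added, some equilibrium uses at most $n\lceil1/\eta\rceil$ pure strategies in total.
\end{example}

Let $\Delta(X)$ be the set of Borel probability measures on a compact metric space $X$, with the weak* topology. The space of mixed profiles $\Delta=\prod_i\Delta(C_i)$ is compact and metrizable. Payoffs are extended to signed measures by integration, and they are continuous on $\Delta$. A profile $\sigma$ is an \textbf{equilibrium} if, for each $i$, every point of $\supp\sigma_i$ maximizes $u_i(\cdot,\sigma_{-i})$. The \textbf{excess} of a profile is the vector $k(\sigma)$ with entries
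\[
k_i(\sigma)=|\supp\sigma_i|-1\in\N\cup\{\infty\}.
\]

Let $\Phi$ be the space of tuples $\varphi=(\varphi_1,\ldots,\varphi_n)$ of continuous functions $\varphi_i:C_i\to\R$, with the norm $\max_i\|\varphi_i\|_\infty$. The \textbf{perturbed game} $G^\varphi$ has payoffs $u_i^\varphi(s)=u_i(s)+\varphi_i(s_i)$. We will use three standard facts.

\begin{proposition}
\label{prop:standard}
\mbox{}
\begin{itemize}
\item[(a)] Every continuous game has an equilibrium.
\item[(b)] The set of pairs $(\varphi,\sigma)$ such that $\sigma$ is an equilibrium of $G^\varphi$ is closed in $\Phi\times\Delta$.
\item[(c)] For $l\in\N^n$, the set $\{\sigma:k(\sigma)\ge l\}$ is open.
\end{itemize}
\end{proposition}

Part (a) is Glicksberg's theorem \cite{glicksberg}. Part (b) follows by taking limits in the inequalities $u_i^\varphi(s_i,\sigma_{-i})\le u_i^\varphi(\sigma)$. For (c), note that $k_i(\sigma)\ge l_i$ means that $\sigma_i$ gives positive mass to some $l_i+1$ disjoint open sets, and giving positive mass to an open set is an open condition.

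Let $E$ be the disjoint union of the $C_i$, and let $\supp\sigma\subseteq E$ be the union of the supports of the $\sigma_i$. For $P\subseteq E$ put $P_i=P\cap C_i$, and let $\iota(P)$ be the number of players with $P_i\ne\emptyset$. A \textbf{sample} is a finite set $S\subseteq E$ with $\iota(S)=n$. Restricting the players to a sample gives a finite \textbf{sampled game}. Let $Z(P)$ be the space of tuples $\mu=(\mu_1,\ldots,\mu_n)$ in which $\mu_i$ is a finitely supported signed measure on $P_i$ of total mass zero. For finite $P$,
\begin{equation}
\label{eq:dim}
\dim Z(P)=|P|-\iota(P).
\end{equation}

\begin{definition}
The \textbf{interaction form} at $\sigma\in\Delta$ is the bilinear form on $Z(E)$ given by
\[
B_\sigma(\mu,\nu)=\sum_j\sum_{i\ne j}u_j(\mu_i,\nu_j,\sigma_{-ij}).
\]
A profile $\sigma$ is \textbf{nonsingular} if it is finitely supported and $B_\sigma$ is nondegenerate on $Z(\supp\sigma)$.
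\end{definition}

A nonsingular profile need not be an equilibrium, and pure profiles count as nonsingular. Since each $\mu_i$ has mass zero, $G$ and $G^\varphi$ have the same interaction forms. In a pairwise game the form is $\sum_j\sum_{i\ne j}u_{ij}(\mu_i,\nu_j)$, which does not depend on $\sigma$.

The interaction form is the Jacobian of the indifference conditions. Indeed, for a sample $S$, the profiles with support exactly $S$ form an open subset of an affine space parallel to $Z(S)$. On this set define a polynomial map $F_S$ with values in $Z(S)^*$ by
\begin{equation}
\label{eq:F}
F_S(\sigma)(\nu)=\sum_ju_j(\nu_j,\sigma_{-j}).
\end{equation}
Its derivative at $\sigma$ is $\mu\mapsto B_\sigma(\mu,\cdot)$.

\begin{definition}
For $P,Q\subseteq E$ let
\[
\beta(P,Q)=\sup_{\sigma\in\Delta}\ \rank B_\sigma\big|_{Z(P)\times Z(Q)}.
\]
The \textbf{arc rank} from $i$ to $j\neq i$ is $r_{ij}=\beta(C_i,C_j)$. The \textbf{outgoing rank} of player $i$ is $\lambda_i=\beta(C_i,E)$, and his \textbf{incoming rank} is $\kappa_i=\beta(E,C_i)$.
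\end{definition}

The rank $\rho_i$ of \cite{sop} is the dimension, modulo constants, of the span of the functions $u_j(\cdot,s_{-i})$ on $C_i$, where $j\ne i$ and $s_{-i}$ is arbitrary (see \cite[Theorem 3.4]{sop}). If this span is finite-dimensional, it contains all averages of these functions. The restriction of $B_\sigma(\cdot,\nu)$ to $Z(C_i)$ is integration against a linear combination of such averages. Hence
\begin{equation}
\label{eq:lambda}
\lambda_i\le\rho_i .
\end{equation}
The incoming rank depends only on the player's own payoff. If
\begin{equation}
\label{eq:own}
u_i(s)=g^0(s_i)+h^0(s_{-i})+\sum_{t=1}^Rg^t(s_i)h^t(s_{-i})
\end{equation}
with continuous $g^t$ and $h^t$, then $\kappa_i\le R$. This is because, for $\nu\in Z(C_i)$, the functional $B_\sigma(\cdot,\nu)$ is a linear function of the integrals of $g^1,\ldots,g^R$ against $\nu_i$.

Our first lemma gives perturbations which confine play to a sample. It uses the metric
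\[
d_i(a,b)=\dist(a,b)+\max_{s_{-i}}|u_i(a,s_{-i})-u_i(b,s_{-i})|,
\]
which induces the original topology on $C_i$, and the usual formula for extending a Lipschitz function.

\begin{lemma}
\label{lem:pin}
Let $S$ be a sample, and let $\theta:S\to\R$ satisfy $|\theta(a)-\theta(b)|\le d_i(a,b)$ for all $i$ and all $a,b\in S_i$. Define $\hat\theta\in\Phi$ by
\[
\hat\theta_i(a)=\max_{b\in S_i}\,[\theta(b)-2d_i(a,b)].
\]
Then $\hat\theta$ extends $\theta$, and $|\hat\theta_i(a)|\le\max|\theta|+2d_i(a,S_i)$. If $\delta\ge0$ and $\|\varphi-\hat\theta\|\le\delta$, then every $a\in C_i$ with $d_i(a,S_i)>2\delta$ is strictly dominated in $G^\varphi$ by a point of $S_i$.
\end{lemma}

\begin{proof}
For $a\in S_i$ the maximum is attained at $b=a$, so $\hat\theta$ extends $\theta$. For any $a\in C_i$ the maximum is at most $\max|\theta|$, and choosing $b$ nearest to $a$ gives the required lower bound. Finally, let $b$ attain the maximum for $a$. Then $\hat\theta_i(a)=\hat\theta_i(b)-2d_i(a,b)$, so
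\[
u_i^\varphi(a,s_{-i})-u_i^\varphi(b,s_{-i})\le d_i(a,b)-2d_i(a,b)+2\delta\le 2\delta-d_i(a,S_i).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:dense}
For a dense set of $\varphi\in\Phi$, every equilibrium of $G^\varphi$ is nonsingular.
\end{lemma}

\begin{proof}
Since $G$ can be replaced by any of its perturbations, it suffices to find such perturbations of arbitrarily small norm. Given $\epsilon>0$, choose a sample $A$ with $d_i(a,A_i)\le\epsilon$ for all $i$ and $a\in C_i$.

For each sample $S\subseteq A$, a function $\theta\in\R^A$ defines by integration an element $\theta_S\in Z(S)^*$. The linear map $\theta\mapsto\theta_S$ is onto. By Sard's theorem the critical values of $F_S$ have measure zero, and there are none if $Z(S)=0$. Hence for almost every $\theta$, the point $-\theta_S$ is a regular value of $F_S$ for all the finitely many $S$. Choose such a $\theta$ small enough that $\max|\theta|\le\epsilon$ and Lemma \ref{lem:pin} applies on $A$. Then $\|\hat\theta\|\le3\epsilon$.

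Let $\sigma$ be an equilibrium of $G^{\hat\theta}$. By Lemma \ref{lem:pin} with $\delta=0$, its support $S$ lies in $A$. Each function $u_j(\cdot,\sigma_{-j})+\theta$ is constant on $S_j$, so $F_S(\sigma)=-\theta_S$. The derivative of $F_S$ at $\sigma$ is therefore invertible, which says that $\sigma$ is nonsingular.
\end{proof}

\section{The Cyclic Rank of a Continuous Game}
\label{sec:rank}

This section defines the cyclic rank and uses it to bound supports. Subsection \ref{sub:opt} proves that the bounds are optimal. Subsection \ref{sub:char} characterizes the pairwise games of finite cyclic rank, and Subsection \ref{sub:eval} evaluates the cyclic rank in special cases. Our point of departure is the following result.

\begin{theorem}[Stein, Ozdaglar, and Parrilo \cite{sop}]
\label{thm:sop}
For every equilibrium $\sigma$ of a separable game there is an equilibrium $\tau$ with the same payoffs and with $k_i(\tau)\le\rho_i$ for all $i$.
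\end{theorem}

Their Carath\'eodory argument already gives more if one preserves only the payoffs against the profile actually being played.

\begin{proposition}
\label{prop:payoffs}
For every equilibrium $\sigma$ of a continuous game there is an equilibrium $\tau$ with the same payoffs and with $k_i(\tau)\le\min(\rho_i,\lambda_i+n-1)$ for all $i$.
\end{proposition}

\begin{proof}
Fix a player $i$ for whom the bound is finite. Consider the functions $g_b(a)=u_j(a,b,\sigma_{-ij})$ on $C_i$, where $j\ne i$ and $b\in C_j$. Let $d$ be the dimension of their span modulo constants. They are averages of the functions defining $\rho_i$, so $d\le\rho_i$. For $b,b'$ belonging to the same player, $g_b-g_{b'}$ acts on $Z(C_i)$ as $B_\sigma(\cdot,\delta_b-\delta_{b'})$. These differences thus span at most $\lambda_i$ dimensions modulo constants. Adding one $g_b$ for each $j\ne i$ gives $d\le\lambda_i+n-1$.

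The barycenter of a probability measure on a compact subset of $\R^d$ is a convex combination of at most $d+1$ points of that subset. So some probability measure $\tau_i$ on at most $d+1$ points of $\supp\sigma_i$ gives every $g_b$ the same integral as $\sigma_i$. Replacing $\sigma_i$ by $\tau_i$ leaves unchanged the payoff of each pure strategy of each other player, and player $i$ still uses only best replies. The result is an equilibrium with the same payoffs. Now treat the remaining players in turn.
\end{proof}

For example, if $u_2=s_2e^{s_1s_3}$ and $u_3=0$ on $[0,1]^3$, then $\rho_1=\infty$ but $\lambda_1=1$. To use the incoming ranks, and to couple the players' supports, we need a different method.

\subsection{Bounds on equilibrium supports}

\begin{definition}
Let $\K\subseteq\N^n$ be the set of excess vectors of nonsingular profiles. The \textbf{cyclic rank} of $G$ is
\[
\gamma=\sup_{k\in\K}\sum_ik_i .
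\]
A profile $\sigma$ is \textbf{admissible} if every $l\in\N^n$ with $l\le k(\sigma)$ satisfies $l\le k$ for some $k\in\K$.
\end{definition}

For a finitely supported profile, admissibility just means that $k(\sigma)\le k$ for some $k\in\K$. In general, any upper bound on a sum of coordinates which holds throughout $\K$ also holds for the excess of an admissible profile. In particular, an admissible profile has
\[
|\supp\sigma|\le n+\gamma .
\]
Perturbing the game does not change $\K$, and sampling can only shrink it.

Call a closed set $\Omega\subseteq\Delta$ \textbf{robust} if, for each neighborhood of $\Omega$, the game $G^\varphi$ has an equilibrium in that neighborhood whenever $\|\varphi\|$ is small enough.

\begin{theorem}
\label{thm:main}
Let $G$ be a continuous game.
\begin{itemize}
\item[(a)] The game has an admissible equilibrium. In particular, it has an equilibrium with $\sum_i|\supp\sigma_i|\le n+\gamma$.
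\item[(b)] Every robust set contains an admissible equilibrium of $G$.
\item[(c)] The perturbations $\varphi$ for which all equilibria of $G^\varphi$ are admissible form a dense $G_\delta$ subset of $\Phi$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $\mathcal A$ of admissible profiles is closed. Indeed, its complement is the union of the open sets $\{\sigma:k(\sigma)\ge l\}$ over those $l\in\N^n$ which lie below no element of $\K$.

Nonsingular profiles are admissible, so the set in (c) is dense by Lemma \ref{lem:dense}. Fix a metric on $\Delta$. For $t\ge1$, the set of $\varphi$ such that $G^\varphi$ has an equilibrium at distance at least $1/t$ from $\mathcal A$ is closed, by Proposition \ref{prop:standard}(b) and the compactness of $\Delta$. The set in (c) is the intersection of the complements of these sets over the positive integers $t$. This proves (c).

Let $\Omega$ be robust. By (c) there are perturbations $\varphi^t\to0$ and admissible equilibria $\sigma^t$ of $G^{\varphi^t}$ whose distances from $\Omega$ tend to zero. A limit point of $(\sigma^t)$ lies in $\Omega\cap\mathcal A$ and is an equilibrium of $G$. This proves (b). The whole space $\Delta$ is robust by Proposition \ref{prop:standard}(a), which gives (a).
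\end{proof}

To make the theorem explicit we bound $\K$ in terms of the ranks. A \textbf{circulation} is a family $f=(f_{ij})_{i\ne j}$ of nonnegative integers with $\sum_{j\ne i}f_{ij}=\sum_{j\ne i}f_{ji}$ for every $i$. The vector of these common sums is its \textbf{throughput}. Every circulation is a sum of unit flows around simple directed cycles, so the next result explains the name of $\gamma$.

\begin{theorem}
\label{thm:circ}
Every $k\in\K$ is the throughput of a circulation with $f_{ij}\le r_{ij}$ for all $i\ne j$. Moreover, $k_i\le\min(\lambda_i,\kappa_i)\le\rho_i$ for all $i$.
\end{theorem}

\begin{proof}
Let $\sigma$ be nonsingular, with support $S$ and excess $k$. Choose a basis of each $Z(S_i)$, and let $M$ be the resulting invertible matrix of $B_\sigma$ on $Z(S)$. Its block $M_{ij}$ has size $k_i\times k_j$. This block is zero if $i=j$ and has rank at most $r_{ij}$ otherwise. The $k_i$ rows of player $i$ are independent, so $k_i\le\lambda_i$. His columns are independent, so $k_i\le\kappa_i$. The comparison with $\rho_i$ is \eqref{eq:lambda}.

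Expand $\det M$ by Laplace's rule along the $n$ groups of rows. Some term is nonzero. Thus the columns can be partitioned into sets $D_1,\ldots,D_n$, with $|D_i|=k_i$, such that the rows of player $i$ and the columns $D_i$ form an invertible matrix. Let $f_{ij}$ be the number of columns of player $j$ in $D_i$. They give independent columns of $M_{ij}$, so $f_{ii}=0$ and $f_{ij}\le r_{ij}$ for $i\ne j$. Counting columns gives $\sum_jf_{ij}=k_i$ and $\sum_if_{ij}=k_j$.
\end{proof}

\begin{corollary}
\label{cor:explicit}
Put $m_i=\min(\lambda_i,\kappa_i)$. Every continuous game has an equilibrium $\sigma$ with all of the following properties.
\begin{itemize}
\item[(a)] For every player $i$,
\[
|\supp\sigma_i|\le1+\min\Big\{m_i,\ \sum_{j\ne i}\min(r_{ij},m_j),\ \sum_{j\ne i}\min(r_{ji},m_j)\Big\}.
\]
\item[(b)] Each player whose payoff has the form \eqref{eq:own} uses at most $R+1$ pure strategies.
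\item[(c)] If the arcs with $r_{ij}=\infty$ contain no directed cycle, then $\gamma<\infty$ and $\sigma$ is finitely supported.
\end{itemize}
\end{corollary}

\begin{proof}
Take an admissible equilibrium. In Theorem \ref{thm:circ} both $f_{ij}$ and $f_{ji}$ are at most $k_j\le m_j$, which gives (a). Part (b) follows from $\kappa_i\le R$. For (c), decompose the circulation into unit cycles. Each cycle uses an arc of finite rank and has at most $n$ nodes, so $\gamma$ is at most $n$ times the sum of the finite arc ranks.
\end{proof}

These bounds cannot be imposed in Theorem \ref{thm:sop}, where the payoffs of an arbitrary equilibrium must be preserved.

\begin{example}
\label{ex:payoffs}
Let $C_1=\{1,\ldots,m\}$ and $C_2=\{0,1,\ldots,m\}$. Put $u_1(a,b)=\mathbf 1_{b=0}$, $u_2(a,0)=0$, and $u_2(a,b)=\mathbf 1_{a=b}-1/m$ for $b\ge1$. Then $\kappa_1=0$, so $\gamma=0$. Strategy $0$ is a best reply exactly when $\sigma_1$ is uniform. Hence there is an equilibrium paying $1$ to the first player, and every such equilibrium uses all $m$ of his strategies.
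\end{example}

\subsection{Optimality of the bounds}
\label{sub:opt}

We prove two converses. The first determines exactly which support sizes can be forced in \emph{all} equilibria of a game with prescribed bounds on its ranks.

\begin{theorem}
\label{thm:tight}
Fix $\bar r_{ij},\bar\rho_i,\bar\kappa_i\in\N\cup\{\infty\}$. For $l\in\N^n$ the following are equivalent.
\begin{enumerate}
\item There is a continuous game with $r_{ij}\le\bar r_{ij}$, $\rho_i\le\bar\rho_i$, and $\kappa_i\le\bar\kappa_i$ for all $i\ne j$, in which every equilibrium has $k(\sigma)\ge l$.
\item There is a circulation with $f_{ij}\le\bar r_{ij}$ for all $i\ne j$, whose throughput satisfies $l_i\le k_i\le\min(\bar\rho_i,\bar\kappa_i)$ for all $i$.
\end{enumerate}
When these conditions hold, the game can be chosen finite and pairwise.
\end{theorem}

\begin{proof}
($1\Rightarrow2$) Apply Theorems \ref{thm:main}(a) and \ref{thm:circ}.

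($2\Rightarrow1$) Decompose $f$ into a list of unit cycles, treating repeated cycles as distinct. Player $j$ lies on $k_j$ of them. He chooses one bit $s_j^c$ for each cycle $c$ through him, so $C_j=\{0,1\}^{k_j}$. If $k_j>0$, choose $p_j\in(0,1)^{k_j}$ outside the affine hull of every set of at most $k_j$ vertices of this cube. This is possible because these hulls are finitely many proper affine subspaces.

On each cycle $c$, put $e_j^c=-1$ for one player and $e_j^c=1$ for the others. Write $j^-$ for the predecessor of $j$ on $c$, and define
\[
u_j(s)=\sum_{c\ni j}e_j^c\,s_j^c\,\big(s_{j^-}^c-p_{j^-}^c\big).
\]
This payoff has $k_j$ product terms, of which $f_{ij}$ involve player $i$. Thus $\kappa_j\le k_j$ and $r_{ij}\le f_{ij}$. All payoffs are affine in $s_i$, so $\rho_i\le k_i$.

Let $\sigma$ be an equilibrium and let $x_j^c$ be the mean of $s_j^c$. Each player optimizes his bits separately. If $x_{j^-}^c\ne p_{j^-}^c$, it follows that $x_j^c\in\{0,1\}$ and
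\[
\operatorname{sign}(x_j^c-p_j^c)=e_j^c\operatorname{sign}(x_{j^-}^c-p_{j^-}^c).
\]
A nonzero sign would therefore be reversed on going once around $c$, which is impossible. Hence $\sigma_j$ has mean $p_j$ whenever $k_j>0$. By the choice of $p_j$, its support has at least $k_j+1$ points.
\end{proof}

Taking $R$ copies of a cycle through all the players shows that Corollary \ref{cor:explicit}(b) is sharp for all players at once. Taking cycles of length two through player $i$ shows that the optimal bound on his support in terms of $\rho$ alone is $1+\min(\rho_i,\sum_{j\ne i}\rho_j)$.

The second converse applies to each individual game. It shows that Theorem \ref{thm:main}(c) can never be improved.

\begin{theorem}
\label{thm:exact}
Let $G$ be a continuous game. For $l\in\N^n$ the following are equivalent.
\begin{enumerate}
\item We have $l\le k$ for some $k\in\K$.
\item For all $\varphi$ in some nonempty open subset of $\Phi$, the game $G^\varphi$ has an equilibrium $\tau$ with $k(\tau)\ge l$.
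\end{enumerate}
Consequently, $n+\gamma$ is the least $N\in\N\cup\{\infty\}$ such that, for a dense set of $\varphi$, all equilibria of $G^\varphi$ use at most $N$ pure strategies in total. The same holds with ``residual'' in place of ``dense.''
\end{theorem}

\begin{proof}
($2\Rightarrow1$) The open set meets the dense set of Theorem \ref{thm:main}(c).

($1\Rightarrow2$) Let $\sigma$ be nonsingular, with support $S$ and $k(\sigma)\ge l$. Put $\theta(b)=-u_j(b,\sigma_{-j})$ for $b\in S_j$. This function satisfies the hypothesis of Lemma \ref{lem:pin}. Let $F=F_S+\theta_S$, where $\theta_S\in Z(S)^*$ is integration of $\theta$. Then $F(\sigma)=0$, and the derivative $J$ of $F$ at $\sigma$ is invertible.

The map $w\mapsto w-J^{-1}F(w)$ fixes $\sigma$ and has derivative zero there. Fix a norm on $Z(S)$. We can then choose a closed ball $W\subset\sigma+Z(S)$, with center $\sigma$ and radius $r>0$, which consists of profiles with support $S$ and satisfies
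\begin{equation}
\label{eq:newton}
\|w-J^{-1}F(w)-\sigma\|\le r/2\qquad(w\in W).
\end{equation}

For $\delta>0$ and $b\in S_j$, let $U_b=\{a\in C_j:d_j(a,b)\le2\delta\}$. These compact sets are disjoint when $\delta$ is small. A point $(w,\xi)$ of the compact convex set
\[
X=W\times\prod_{b\in S}\Delta(U_b)
\]
determines a profile $\tau$ by $\tau_j=\sum_{b\in S_j}w_j(b)\xi_b$. For $\|\varphi-\hat\theta\|<\delta$, define $F^\varphi(w,\xi)\in Z(S)^*$ by
\[
F^\varphi(w,\xi)(\nu)=\sum_j\sum_{b\in S_j}\nu_j(b)\,u_j^\varphi(\xi_b,\tau_{-j}).
\]
The payoffs of $G^{\hat\theta}$ are uniformly continuous. Therefore $F^\varphi(w,\xi)-F(w)\to0$ as $\delta\to0$, uniformly in $w$, $\xi$, and $\varphi$. By \eqref{eq:newton} we can fix $\delta$ so small that $w-J^{-1}F^\varphi(w,\xi)$ always lies in $W$.

For each such $\varphi$, consider the correspondence from $X$ to itself given by
\[
(w,\xi)\mapsto\{w-J^{-1}F^\varphi(w,\xi)\}\times\prod_j\prod_{b\in S_j}\ \operatorname*{argmax}_{\zeta\in\Delta(U_b)}u_j^\varphi(\zeta,\tau_{-j}).
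\]
It has a closed graph and nonempty convex values. By the extension of Kakutani's theorem to compact convex subsets of locally convex Hausdorff spaces \cite{glicksberg}, it has a fixed point.

At the fixed point $F^\varphi(w,\xi)=0$, so $u_j^\varphi(\xi_b,\tau_{-j})$ has a common value $v_j$ for all $b\in S_j$. No point of $U_b$ earns more than $v_j$, since $\xi_b$ is optimal on $U_b$. By Lemma \ref{lem:pin}, every other strategy of player $j$ is dominated by a point of $S_j$. Since $\tau_j$ earns $v_j$, the profile $\tau$ is an equilibrium of $G^\varphi$. It gives positive mass to each $U_b$, so $k(\tau)\ge k(\sigma)\ge l$.

Finally, the bound $n+\gamma$ holds on a dense $G_\delta$ by Theorem \ref{thm:main}(c). By the implication just proved, any smaller bound fails on a nonempty open set, which meets every dense set and hence every residual set.
\end{proof}

\subsection{Characterization of pairwise games of finite cyclic rank}
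\label{sub:char}

A nonsingular profile certifies a lower bound on $\gamma$. We now give certificates for upper bounds and prove that they are exact for pairwise games. For $P,Q\subseteq E$ put
\[
c(P,Q)=\beta(P,Q)+\iota(P)+\iota(Q)-n .
\]
This is nondecreasing in $P$ and $Q$. If $P\cup Q=E$, it equals $\beta(P,Q)$ plus the number of players with strategies in both $P$ and $Q$.

\begin{definition}
A \textbf{layering} is an ordered partition of $E$ into finitely many sets $E^1,\ldots,E^T$. The layers may be empty and need not be measurable. With $E^{\le t}=\bigcup_{t'\le t}E^{t'}$ and $E^{\ge t}=\bigcup_{t'\ge t}E^{t'}$, the \textbf{cost} of the layering is
\[
\sum_{t=1}^Tc(E^{\le t},E^{\ge t}).
\]
\end{definition}

\begin{theorem}
\label{thm:minmax}
In any continuous game, every layering has cost at least $n+\gamma$. In a pairwise continuous game, $n+\gamma$ equals the minimum cost of a layering, whether or not it is finite.
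\end{theorem}

The proof uses two facts about matroids on a finite ground set (see \cite[Chapters 40 and 41]{schrijver}). The first is the greedy formula: for a nonnegative integer weight $\omega$, the maximum weight of a base is $\sum_{t\ge1}\rk\{\omega\ge t\}$, where $\rk$ is the rank function. The second is the following.

\begin{theorem}[Frank \cite{frank}]
\label{thm:frank}
Let $X^*$ be a common base of two matroids which has maximum weight among common bases for an integer weight $w$. Then $w=w^1+w^2$ for integer weights $w^1,w^2$ such that $X^*$ maximizes $w^1$ over the bases of the first matroid and $w^2$ over the bases of the second.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:minmax}]
\emph{The inequality.} Let $\sigma$ be nonsingular with support $S$, and let $P\cup Q=E$. A nondegenerate form on a space of dimension $d$, restricted to a pair of subspaces of dimensions $d'$ and $d''$, has rank at least $d'+d''-d$. By \eqref{eq:dim},
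\begin{align*}
\beta(P,Q)&\ge|S\cap P|-\iota(S\cap P)+|S\cap Q|-\iota(S\cap Q)-(|S|-n)\\
&\ge|S\cap P\cap Q|-\iota(P)-\iota(Q)+n .
\end{align*}
Thus $|S\cap E^t|\le c(E^{\le t},E^{\ge t})$ for every layering. Summing over $t$ and taking the supremum over $\sigma$ proves the first claim.

It remains to find a layering of cost at most $N=n+\gamma$ when the game is pairwise and $N$ is finite. Write $B$ for the interaction form, which is now independent of $\sigma$.

\emph{Finite games.} Suppose that $E$ is finite, and let $E'=\{a':a\in E\}$ be a disjoint copy of it. The space $V=Z(E)^*\oplus\R^n$ has dimension $|E|$. For $a\in C_i$ define two vectors of $V$ by
\[
v_a=\Big(\nu\mapsto\sum_{j\ne i}u_{ij}(a,\nu_j),\ \mathbf e_i\Big),\qquad
v_{a'}=\big(\nu\mapsto\nu_i(a),\ 0\big),
\]
where $\mathbf e_i$ is the $i$th unit vector. These vectors define a linear matroid $\mathcal M^1$ on $E\cup E'$. We claim that for all $P,Q\subseteq E$ its rank function satisfies
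\begin{equation}
\label{eq:rank}
\rk\big(P\cup(E\setminus Q)'\big)=|E\setminus Q|+c(P,Q).
\end{equation}
The vectors $v_{a'}$ with $a\notin Q$ span the annihilator of $Z(Q)$ in $Z(E)^*$. By \eqref{eq:dim} this space has dimension $|E\setminus Q|-n+\iota(Q)$, and the quotient of $V$ by it is $Z(Q)^*\oplus\R^n$. In the quotient, the span of the $v_a$ with $a\in P$ projects onto a subspace of $\R^n$ of dimension $\iota(P)$. The kernel of this projection consists of the functionals $B(\mu,\cdot)|_{Z(Q)}$ with $\mu\in Z(P)$, and so has dimension $\beta(P,Q)$. Adding the three dimensions gives \eqref{eq:rank}.

By \eqref{eq:rank}, the vectors indexed by $S\cup(E\setminus S)'$ form a basis of $V$ exactly when
\[
|S|=\beta(S,S)+2\iota(S)-n .
\]
Since $\beta(S,S)\le|S|-\iota(S)$ and $\iota(S)\le n$, this holds exactly when $S$ is a sample and $B$ is nondegenerate on $Z(S)$. These sets $S$ are the supports of the nonsingular profiles. They include the supports of pure profiles, so $\mathcal M^1$ has rank $|E|$.

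Let $\mathcal M^2$ be the partition matroid whose bases contain exactly one of $a,a'$ for each $a\in E$. Let $w$ be $1$ on $E$ and $0$ on $E'$. We have shown that a common base $X^*$ of maximum weight has $w(X^*)=N$.

Split $w=w^1+w^2$ by Theorem \ref{thm:frank}, and put $p(a)=w^1(a)$ and $q(a)=w^1(a')$. All bases have the same size, so we may add an integer constant to $w^1$ and subtract it from $w^2$. We can therefore assume $q\ge0$. Writing $q(E)=\sum_aq(a)$, optimality in $\mathcal M^2$ gives
\[
w^2(X^*)=\sum_{a\in E}\max\big(1-p(a),-q(a)\big)=\sum_{a\in E}\max\big(q(a)+1-p(a),0\big)-q(E).
\]
Define a new weight by $\omega(a)=q(a)+1$ and $\omega(a')=q(a)$. Every base $X$ of $\mathcal M^1$ satisfies
\begin{align*}
\omega(X)&\le w^1(X)+\sum_{a\in E}\max\big(q(a)+1-p(a),0\big)\\
&\le w^1(X^*)+w^2(X^*)+q(E)=N+q(E).
\end{align*}
On the other hand, $\{\omega\ge t+1\}=\{q\ge t\}\cup\{q>t\}'$ for each integer $t\ge0$. The greedy formula and \eqref{eq:rank} give
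\begin{align*}
\max_X\omega(X)&=\sum_{t\ge0}\Big(|\{q>t\}|+c(\{q\ge t\},\{q\le t\})\Big)\\
&=q(E)+\sum_{t\ge0}c(\{q\ge t\},\{q\le t\}).
\end{align*}
The terms with $t>\max q$ vanish. Hence the sets $\{q=t\}$, listed from $t=\max q$ down to $t=0$, form a layering of cost at most $N$.

Deleting empty layers does not increase the cost, and each nonempty layer contributes at least $1$. Appending empty layers at the end costs nothing. So we can take the number of layers to be exactly $N$.

\emph{General games.} Identify the layerings with $N$ layers with the points of the compact product space $\{1,\ldots,N\}^E$. For a sample $S$, let $\mathcal L_S$ be the set of layerings whose restriction to $S$ has cost at most $N$ in the sampled game. This set is closed, since membership depends on finitely many coordinates. It is nonempty by the finite case, since sampling does not increase $\gamma$. Monotonicity of $c$ gives $\mathcal L_{S\cup A}\subseteq\mathcal L_S\cap\mathcal L_A$ for any two samples $S$ and $A$. By compactness, some layering belongs to every $\mathcal L_S$.

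The elements of $Z(E)$ are finitely supported and $B$ does not depend on $\sigma$. Therefore $c(P,Q)$ is the increasing limit of $c(P\cap S,Q\cap S)$ along the directed set of samples. The cost of our layering is a sum of $N$ such limits, so it is at most $N$.
\end{proof}

Finiteness of all the $\rho_i$ characterizes separable games \cite{sop}. The corresponding statement for the cyclic rank is as follows.

\begin{theorem}
\label{thm:char}
For a pairwise continuous game the following are equivalent.
\begin{enumerate}
\item The cyclic rank is finite.
\item There is an integer $N$ such that, for a dense set of $\varphi$, every equilibrium of $G^\varphi$ uses at most $N$ pure strategies.
\item There is a layering such that $u_{ij}$ is separable on $E_i^{t}\times E_j^{t'}$ whenever $i\ne j$ and $t\le t'$.
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Leftrightarrow2$) This is part of Theorem \ref{thm:exact}.

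($1\Leftrightarrow3$) By Theorem \ref{thm:minmax}, condition 1 holds exactly when some layering has $\beta(E^{\le t},E^{\ge t})<\infty$ for all $t$. Restricting both arguments of $u_{ij}$ to measures of mass zero lowers its rank by at most two. Also, a matrix with finitely many blocks has finite rank exactly when every block does. So the requirement is that each $u_{ij}$ have finite rank on each $E_i^t\times E_j^{t'}$ with $t\le t'$.

Separable functions have finite rank. Conversely, let a continuous function $g$ have finite rank $d>0$ on a product of two sets. Choose points such that $M=(g(x^a,y^b))_{a,b=1}^d$ is invertible. All minors of order $d+1$ vanish, so on this product
\[
g(x,y)=\sum_{a,b}g(x,y^b)\,(M^{-1})_{ba}\,g(x^a,y),
\]
which is a separable representation.
\end{proof}

\medskip\noindent\emph{Example \ref{ex:lead} (continued).}
Divide $[0,1]$ into $T=\lceil1/\eta\rceil$ intervals of length at most $\eta$, numbered from the top down. Let $E^t$ consist of all players' strategies in the $t$th interval. If $s_i\in E^{\le t}$ and $s_j\in E^{\ge t}$, then $s_j\le s_i+\eta$. Hence $\beta(E^{\le t},E^{\ge t})=0$ and the cost is $nT$. By Theorems \ref{thm:main} and \ref{thm:minmax}, every $G^\varphi$ has an equilibrium with at most $nT$ pure strategies in total. This holds even when all the ranks $\rho_i$, $\lambda_i$, $\kappa_i$, and $r_{ij}$ are infinite.

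\subsection{Evaluating the cyclic rank}
\label{sub:eval}

\begin{corollary}
The cyclic rank of a finite pairwise game, given by rational matrices $u_{ij}$, can be computed in polynomial time.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:minmax} expresses $n+\gamma$ as the maximum weight of a common base of a rational linear matroid and a partition matroid. Weighted matroid intersection finds this maximum in polynomial time \cite{frank}.
\end{proof}

\begin{proposition}
Consider a two-player game with polynomial payoffs on compact intervals of positive length. Let $A_i$ be the matrix of coefficients of the monomials $x^ay^b$ with $a,b\ge1$ in $u_i$. Then $\gamma=2\min(\rank A_1,\rank A_2)$.
\end{proposition}

\begin{proof}
Finitely supported measures of mass zero realize any finite list of moments of positive orders. Thus $r_{21}=\rank A_1$ and $r_{12}=\rank A_2$. Let $d$ be the smaller of these. Theorem \ref{thm:circ} gives $\gamma\le2d$.

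For the reverse inequality assume $d>0$. For $i=1,2$ consider
\[
\det\big(u_i(\delta_{x_a}-\delta_{x_0},\,\delta_{y_b}-\delta_{y_0})\big)_{a,b=1}^d
\]
as a polynomial in the points $x_0,\ldots,x_d,y_0,\ldots,y_d$. Differences from a fixed point mass span the finitely supported measures of mass zero, and both arc ranks are at least $d$. So neither polynomial vanishes identically. Their product is then nonzero at some choice of points in the intervals. These points support a nonsingular profile of excess $(d,d)$.
\end{proof}

In the running polynomial example of \cite{sop}, the mixed terms of the two payoffs are $2xy-3x^2y^2$ and $2x^2y^2+x^2y$. Hence $\gamma=2$ and two strategies per player suffice, whereas Theorem \ref{thm:sop} gives two and four.

\section{Computation of Equilibria}
\label{sec:comp}

Support bounds lead to algorithms by enumeration, as in \cite{lmm,ku,sop}. The algorithm of \cite{sop} applies to two-player separable games. Theorem \ref{thm:main} allows any number of players and replaces separability by finite cyclic rank. Recall that $\sigma$ is an \textbf{$\epsilon$-equilibrium} if no player can gain more than $\epsilon$ by deviating.

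\begin{theorem}
\label{thm:alg}
Suppose that $N=n+\gamma$ is finite.
\begin{itemize}
\item[(a)] If the game is finite and pairwise, with rational matrices $u_{ij}$, then an exact equilibrium can be found by solving at most $|E|^N$ linear programs of polynomial size.
\item[(b)] Suppose that $C_i=[-1,1]$, that payoffs lie in $[0,1]$, and that each $u_i$ is $L$-Lipschitz in $s_i$ for a known $L\ge1$. For $0<\epsilon\le1$, Algorithm \ref{alg} finds an $\epsilon$-equilibrium using $(NL/\epsilon)^{O(N)}$ payoff evaluations and arithmetic operations.
\end{itemize}
Neither method needs to know $\gamma$.
\end{theorem}

\begin{algorithm}
\label{alg}
Cut $[-1,1]$ into $m=\lceil2L/\epsilon\rceil$ equal intervals, and sample the game at their midpoints. For $M=n,n+1,\ldots$, put $D=\lceil2M/\epsilon\rceil$ and list the profiles of the sampled game which have at most $M$ atoms in total and whose weights are multiples of $1/D$. Return the first one which is an $\epsilon/2$-equilibrium of the sampled game.
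\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
(a) List the samples $S$ in order of size. For each one, look for a profile supported in $S$ against which all points of $S$ are best replies. These conditions are linear because the game is pairwise, and any solution is an equilibrium. By Theorem \ref{thm:main} the search succeeds with $|S|\le N$, and there are at most $|E|^N$ such samples.

(b) Each strategy is within $1/m\le\epsilon/(2L)$ of a midpoint, so the output is an $\epsilon$-equilibrium of $G$. The sampled game has cyclic rank at most $\gamma$, and hence an equilibrium with at most $N$ atoms. Let $D=\lceil2N/\epsilon\rceil$. Round the weights of this equilibrium up or down to multiples of $1/D$, keeping each player's total equal to one. The weights change by at most $N/D$ in total. Every expected payoff, with or without a deviation, then changes by at most $N/(2D)\le\epsilon/4$. So the algorithm stops by stage $M=N$. Stage $M$ lists at most $(nm(D+1))^M$ profiles, and each is tested with at most $n(m+1)M^n$ payoff evaluations. Since $n\le M\le N$, the bound follows.
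\end{proof}

\section{Conclusions}
\label{sec:concl}

The amount of mixing that a continuous game can force is governed by circulations in its network of interactions. This gives optimal support bounds in terms of ranks, and it gives finitely supported equilibria in many games which are not separable. For each game, the cyclic rank determines the exact bound on the total support of equilibria under generic perturbations.

Two questions remain. First, our min-max formula is proved only for pairwise games. In general the interaction form depends on the profile, and we have no structural description of the games of finite cyclic rank. Second, for a fixed game Theorem \ref{thm:exact} concerns the largest equilibrium support rather than the smallest. The two can differ: a game with identical payoffs has a pure equilibrium under every perturbation $\varphi$, whatever its cyclic rank. It would be interesting to determine, for a given game, the largest support that a perturbation can force on all of its equilibria.

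\begin{thebibliography}{99}

\bibitem{bc} P. Bernard and G. Contreras. A generic property of families of Lagrangian systems. \emph{Annals of Mathematics}, 167:1099--1108, 2008.

\bibitem{datta} R. S. Datta. Polynomial graphs with applications to graphical games, extensive-form games, and games with emergent node tree structures. arXiv:math/0612463, 2006.

\bibitem{dks} M. Dresher, S. Karlin, and L. S. Shapley. Polynomial games. In \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.

\bibitem{frank} A. Frank. A weighted matroid intersection algorithm. \emph{Journal of Algorithms}, 2:328--336, 1981.

\bibitem{gjm} J. Garg, A. X. Jiang, and R. Mehta. Bilinear games: polynomial time algorithms for rank based subclasses. arXiv:1109.6182, 2011.

\bibitem{glicksberg} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

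\bibitem{harsanyi} J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory}, 2:235--250, 1973.

\bibitem{hww} H. Hu, J. Wang, and M. Wang. Algebraic degree of network games: balanced factors and strategy scaling. arXiv:2604.17741, version 2, 2026.

\bibitem{jordan} J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior}, 5:368--386, 1993.

\bibitem{ku} S. Kalyanaraman and C. Umans. Algorithms for playing games with limited randomness. In \emph{European Symposium on Algorithms}, 2007. ECCC Report TR07-059.

\bibitem{lmm} R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In \emph{ACM Conference on Electronic Commerce}, pages 36--41, 2003.

\bibitem{mm} R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. \emph{Journal of Economic Theory}, 72:411--425, 1997.

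\bibitem{murota} K. Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{sop} N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Separable and low-rank continuous games. \emph{International Journal of Game Theory}, 37:475--504, 2008. arXiv:0707.3462.

\end{thebibliography}
\end{document}
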